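# Linear positive feedback for tracking the best of many noisy options

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of pheromone trails usually assume a threshold-like response to the trail. Here we ask how close a trail can come to the best possible decision rule when there are n options, and we find that a linear response comes very close. Suppose rewards lie in [0,1] and the best option has mean μ, exceeding the others by a small amount h. With a linear response, background attraction near h/(2n) and evaporation of order h/log n, the best option wins a majority of the choices from any initial state. The delay is approximately bounded by an exponential time of mean 2nμ/h², plus a term of lower order in n. For Bernoulli rewards and many options, no algorithm is asymptotically faster by more than a factor 1/(1−μ), so the trail is asymptotically optimal when rewards are scarce. The shape of the response matters. With two options, a tuned linear response loses O(√(T log T)) reward in T steps. Every tuning of an exponential or superlinear power response loses T/(log T)^{O(1)} in the worst case over rewards and initial trails.

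## 1. Introduction

A foraging ant colony keeps no table of results and is not told when its environment has changed. Successful foragers mark their routes, later foragers prefer marked routes, and the marks evaporate. The preference is usually modelled by a power (K+C)^α of the concentration C, with α>1 (Deneubourg et al., 1990). Such a response produces consensus, but it can trap a colony at an inferior source (Beckers et al., 1990) unless noise releases it (Dussutour et al., 2009).

Johansson et al. (2012) showed that threshold-like feedback, tuned to its bifurcation point, detects a difference h between two options in a time of order (σ/h)², where σ is the noise level. They called this Fisher efficiency. They left open the case of three or more options, where the right tracking variable is unclear, and the treatment of the baseline reward.

With many options there is a demanding benchmark, because a good algorithm concentrates its samples on promising candidates. Median elimination finds an option within h of the best, with error probability ε, in O(nh⁻² log(1/ε)) samples (Even-Dar et al., 2006). Hassidim et al. (2020) reduced this to (n/2h²) log(1/ε) for large n, and proved optimality among elimination algorithms. These methods follow a schedule from a known starting time. Exactly optimal searches are also known when every option has one of two given reward distributions (Lai et al., 2011; Chandrasekaran and Karp, 2014).

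Less is known about simple reinforcement rules. Gadat et al. (2018) obtained O(√T) regret for a penalised learning automaton with two fixed options, and Brandt et al. (2026) analysed an ant system that uses pairwise comparisons.

Here we ask whether marking and evaporation alone can match the best algorithm, including the leading constant. For many options, weak signals and scarce rewards, they can. The response that achieves this is α=1, which is the relative payoff sum rule of Harley (1981); see also Roth and Erev (1995). We first reduce this rule to one tracking variable, bound its delay, and compare the bound with a limit valid for all algorithms. We then turn to the reward collected, where linear and threshold-like responses differ sharply.

## 2. Tracking the best of n options

Let C_t(i)≥0 be the pheromone on option i, with Σ_i C_0(i)≤1. At step t the agent chooses A_t=i with probability

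$$p_t(i)=\frac{g(C_t(i))}{\sum_{j=1}^n g(C_t(j))}.\tag{1}$$

It receives a random reward r_t∈[0,1] from that option, and

$$C_{t+1}(i)=(1-\lambda)C_t(i)+\lambda r_t\mathbf 1\{A_t=i\}.\tag{2}$$

The total pheromone stays at most 1. With n=2 and g(x)=e^{βx}, this is the sampling system of Johansson et al., except that our deposits are bounded and nonnegative. In this section we use the linear response g(x)=K+x.

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| μ | Mean reward of the best option |
| h | Lower bound on its advantage |
| K | Attraction of an unmarked option |
| λ | Evaporation rate |
| L=μ/h² | Time scale for comparing two options |

For Bernoulli rewards σ²=μ(1−μ), so L is the Fisher time (σ/h)² divided by 1−μ.

A heuristic suggests how to set K. Suppose the best option is unmarked and all others have mean μ−h. The denominator in (1) is then close to μ−h+nK. Each deposit on the best option causes about 1+(h−nK)/μ further deposits there. By the rule of Haldane (1927) for a favourable mutation, this family of deposits survives with probability about 2(h−nK)/μ. New families start at a rate close to K, so a trail is established at rate

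$$2K(h-nK)/\mu.$$

The maximum is 1/(2nL), attained at nK=h/2. This is half the value at which exploration destroys the trail, the analogue of the error threshold of Eigen (1971). Orr (2000) describes a similar optimum for mutation rates.

The following theorem makes the prediction rigorous. Time 0 may be the most recent change in the environment, since the state at that time is arbitrary.

**Theorem 1.** *For each 0<δ≤10⁻³ there are c,c′>0, depending only on δ, with the following property. Let n≥2, 0<μ≤1 and 0<h≤δμ². Suppose that at every step, conditionally on the past, option 1 has mean reward μ and every other option has mean at most μ−h. Use the linear response with*

$$K=\Big(\frac12-11\delta\Big)\frac hn,\qquad \lambda=\frac{ch}{\log n}.\tag{3}$$

*Then there is t₀≤c′(log n)^{3/2}L such that, for every initial state and every t≥0,*

$$\Pr\big[p_{t_0+t}(1)\le\tfrac12\big]\le \exp\Big(-\frac{t}{2nL}\Big)+23\delta.\tag{4}$$

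All proofs are in the Appendix. If p_t(1)>1/2, then option 1 has the strongest trail. For Bernoulli rewards with μ≤1/2, the system is therefore Fisher efficient for every fixed n, including n=3. The tuning (3) does not involve the baseline μ, and the inferior options may keep changing. The single tracking variable behind the proof is

$$y_t=\frac{K+C_t(1)}{h+\sum_j C_t(j)}.\tag{5}$$

To judge (4), we use a form of Fano's inequality. The method is standard (see Gerchinovitz et al., 2020).

**Proposition 2.** *Let 0<h<μ<1. Rewards are Bernoulli, with mean μ at one uniformly chosen option and μ−h elsewhere. Put*

$$\Gamma=\frac{1}{2L(1-\mu)(1-h/\mu)}.$$

*Any rule that takes t samples and then names the best option has error probability*

$$\varepsilon\ge\exp\Big(-\frac{t\Gamma+\log(en)}{n-1}\Big).\tag{6}$$

*If its sampling does not depend on the rewards, then also 1−ε≤(tΓ/n+log 2)/log n.*

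Fix ε∈(0,1), and let n→∞ and then δ→0. By (4), the trail reaches error ε within

$$(1+o(1))\,2nL\log(1/\varepsilon)$$

steps. By (6), every algorithm needs asymptotically at least 1−μ times as many, even if it knows μ, h and the time of the change. Thus the trail is asymptotically optimal as μ→0. One tuning serves all fixed error levels well above δ.

The last part of Proposition 2 shows what feedback contributes. Without it, the time needed is of order at least nL log n for μ≤1/2.

## 3. The cost of exploration

A colony must use the best option as well as detect it. If μ_t(i) is the mean reward of option i at step t, the lost reward, or regret, is

$$R_T=E\sum_{t<T}\Big(\max_i\mu_t(i)-\mu_t(A_t)\Big).$$

**Proposition 3.** *Suppose the T steps divide into at most S stretches, on each of which the means are constant. The linear response with 0<K≤1 and λ=K/4 satisfies, from every initial state,*

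$$R_T\le nKT+\frac4K\Big(1+S\log\Big(1+\frac2K\Big)\Big).$$

Optimising K gives O(√(nST log T)). This is the order obtained by the Exp3.S algorithm of Auer et al. (2002), which also handles adversarial rewards but divides each reward by the probability of the choice made. Threshold-like responses behave very differently, even with two options and no noise in the rewards.

**Theorem 4.** *Let n=2. Let g(x)=e^{βx} with β≥0, or g(x)=(K+x)^α with K>0 and a fixed α>1. Put b=24 in the first case and b=24α in the second. For all sufficiently large T, and every choice of λ∈(0,1] and of β or K, there is h∈(0,1/2] for which the constant rewards 1 and 1−h, with initial state C₀=(0,1−h), give*

$$R_T\ge T/(\log T)^b.$$

The parameters may depend on T. The initial state is the trail left by long use of option 2. Slow evaporation leaves the colony on this trail. Fast evaporation lets it escape, but then it leaves the better trail almost as readily as the worse one.

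## 4. Discussion

A linearly followed trail carries out many sequential tests in parallel. A chance success attracts a few more visits, evaporation ends unpromising trials, and the total pheromone supplies the baseline for comparison. Theorem 1 and Proposition 2 show that, with many options, weak signals and scarce rewards, no more elaborate bookkeeping improves the leading constant. Proportional responses have been measured in individual Argentine ants (Perna et al., 2012), although our results do not show that colonies are tuned as in (3).

Theorem 4 is consistent with Johansson et al. (2012). They measure the sign of the pheromone difference, which can be correct while the two options are used almost equally. Regret measures the choices themselves.

There are several limitations. The tuning requires n and a lower bound on the advantage, and we have not optimised c or c′. A factor 1/(1−μ) separates the delay bounds when rewards are common. Theorem 4 treats two options and does not cover sublinear responses.

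## Appendix

We write 𝒟F for the expected one-step change of F given the past, and x₊, x₋ for positive and negative parts.

### Proof of Theorem 1

Put

$$\kappa=\tfrac12+11\delta,\quad d=h-nK=\kappa h,\quad \eta=\frac{\lambda}{1-\lambda},\quad N=\frac d\eta,\quad \nu=\frac{d^2}{N\mu}=\frac{\kappa^2}{NL}.$$

In this proof, o(1) refers to c→0 with δ fixed, uniformly in everything else. For small c,

$$\frac{\log n}{4c}\le N\le\frac{\log n}{c}.$$

Hence 1/N=o(1) and ne^{−δN}=o(1). We assume N≥δ⁻².

Suppressing t, write p=p_t(1), B=h+Σ_jC_t(j) and z=μ/B. The denominator in (1) is B−d, so the variable (5) satisfies 0<y≤p≤1 and p−y=pd/B.

**Lemma 5.** *Let 0<s≤1, and let ψ be twice continuously differentiable on [0,1], with ψ′>0 and |ψ″|≤2sNψ′. Then*

$$\mathcal D\psi(y)\ge \nu z\,\psi'(y)\Big\{(1-2\delta)\frac Kd+p\Big[(1-s-11\delta)z-\frac y\kappa\Big]\Big\}.\tag{7}$$

*Proof.* Let I=1{A_t=1} and θ=η/B. Then Nθ≤κ, Nθμ=dz and θd=νz. By (2), the increment of y is

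$$\Delta=\frac{\theta X}{1+\theta(h+r)},\qquad X=K+rI-y(h+r).$$

Since Er≤μ−h+hp,

$$EX\ge K+\mu(p-y)-hyp=K+pd\,(z-y/\kappa).$$

Also Δ≥θX−2θ²X₊ and EX₊≤K+μp. Using 2/N≤δ, we get

$$E\Delta\ge\theta\big\{(1-\delta)K+pd\,[(1-\delta)z-y/\kappa]\big\}.\tag{8}$$

Next, X₊≤K+rI(1−y) and X₋≤y(h+r(1−I)). Since r²≤r, 2K≤δ and y≤p,

$$EX_+^2\le K^2+\mu p\,[(1-y)^2+\delta],\qquad EX_-^2\le\mu p\,y(1-y+3\delta).$$

We have 2NΔ₋≤2κ(1+h)y≤1.03y, so exp(2NΔ₋)≤1+2y by convexity. Moreover,

$$(1-y)^2+y(1-y)(1+2y)=(1-y)(1+2y^2)\le1.$$

Together these give

$$E\big[\Delta^2e^{2N\Delta_-}\big]\le\theta^2\big[K^2+(1+10\delta)\mu p\big].\tag{9}$$

Finally, log ψ′ is 2sN-Lipschitz. Integrating shows that, for either sign of Δ,

$$\frac{\psi(y+\Delta)-\psi(y)}{\psi'(y)}\ge\frac{1-e^{-2sN\Delta}}{2sN}\ge\Delta-sN\Delta^2e^{2N\Delta_-}.$$

Substituting (8) and (9) proves (7). ∎

When s≤1−15δ, minimising a quadratic in z gives the crude bound

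$$zp\,[(1-s-11\delta)z-y/\kappa]\ge-1/\delta.\tag{10}$$

*Step 1: the total pheromone.* Let t₁=⌈λ⁻¹log(1/(δμ))⌉. For t≥t₁, the initial state contributes at most δμ to B. The deposits contribute λΣ_{j<t}(1−λ)^{t−1−j}r_j, and each r_j has conditional mean at most μ. By the Chernoff bound, their contribution exceeds (1+δ)μ with probability at most

$$\pi=\exp(-\delta^2\mu/(3\lambda)).$$

As h≤δμ, the event G_t={z≥1−3δ} has probability at least 1−π for each t≥t₁.

Put M=μ/h≥1. Then μ/λ≥NM, L≤M³ and n≤e^{4cN}. Therefore

$$nLN^3\pi\le e^{4cN}(NM)^3e^{-\delta^2NM/3}=o(1).\tag{11}$$

*Step 2: establishing a trail.* Take s=1−15δ and φ(y)=e^{−2sNy}, and apply Lemma 5 to −φ. On G_t, the first term of (7) is at least

$$2s(1-2\delta)(1-3\delta)\frac{dK}{\mu}\,\varphi\ge\rho\varphi,\qquad \rho=\frac{1-21\delta}{2nL},$$

because dK/μ=(1/4−121δ²)/(nL). The second term is nonnegative on G_t if y≤δ. If y>δ, then φ≤e^{−δN}, and (10) bounds that term below by −2e^{−δN}/(δL). Off G_t we use only 0≤φ≤1. Hence, for t≥t₁,

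$$E\varphi(y_{t+1})\le(1-\rho)E\varphi(y_t)+\frac{2e^{-\delta N}}{\delta L}+\pi.$$

By (11) and ne^{−δN}=o(1), the last two terms are ρ·o(1). Iterating gives, for every t≥0,

$$E\varphi(y_{t_1+t})\le e^{-\rho t}+o(1).\tag{12}$$

*Step 3: growth to a majority.* Put a=1/(δN) and

$$f(y)=\frac1{1+e^{\sqrt N(y-1/2-\delta)}},\qquad F(y)=\int_0^y\frac{f(u)}{u+a}\,du.$$

Then 0≤F≤log(1+δN). Both ψ=−f and ψ=F satisfy |ψ″|≤(√N+δN)ψ′, so Lemma 5 applies with s=δ.

On G_t, if y≤1/2+2δ, the square bracket in (7) is at least (1−15δ)−(1−16δ)=δ. In this case

$$\mathcal D\psi\ge\tfrac12\delta\nu\,y\,\psi'(y).$$

If y>1/2+2δ, then ψ′≤√N e^{−δ√N}. By (10), the same inequality then holds with an error of at most (ν/N)·o(1). Off G_t it holds with an error of at most 2N, and 2Nπ=(ν/N)·o(1) by (11). For small c and all u≥t₁, we conclude that

$$Ef(y_{u+1})\le Ef(y_u)+\frac\nu N,\tag{13}$$

$$EF(y_{u+1})-EF(y_u)\ge\frac{\delta\nu}{2}\,E\frac{y_uf(y_u)}{y_u+a}-\frac\nu N.\tag{14}$$

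Let m=⌈√N/ν⌉, and average over the window t₁+t≤u<t₁+t+m. By (14), the average of E[y_u f(y_u)/(y_u+a)] is at most

$$\frac2\delta\Big(\frac{\log(1+\delta N)}{\sqrt N}+\frac1N\Big)=o(1).$$

Since 1−φ(y)≤min(1,2Ny)≤(3/δ)y/(y+a), we have

$$f(y)\le\varphi(y)+\frac3\delta\,\frac{yf(y)}{y+a}.$$

By (12), the window average of Ef(y_u) is thus at most e^{−ρt}+o(1). By (13), the value at the end of the window exceeds this average by at most mν/N=o(1).

Set t₀=t₁+m. Since y≤p and f≥1−o(1) on [0,1/2],

$$\Pr[p_{t_0+t}(1)\le\tfrac12]\le e^{-\rho t}+o(1).$$

Fix c so that the last term is at most 2δ. The inequality v^{1−21δ}≤v+21δ for v∈[0,1] now gives (4).

It remains to bound t₀. The assumption h≤δμ² gives (h/μ)log(1/(δμ))≤1, so t₁≤1+L(log n)/c. Also m≤1+4N^{3/2}L and L≥1. Hence t₀≤c′(log n)^{3/2}L. ∎

### Proof of Proposition 2

Write kl for the relative entropy of Bernoulli laws. From

$$\mathrm{kl}(u,v)=\int_u^v\frac{x-u}{x(1-x)}\,dx,$$

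both kl(μ−h,μ) and kl(μ,μ−h) are at most Γ.

Let P be the joint law of the best option J, the observations and the answer. Let Q be the law when J is still uniform but all options have mean μ−h. Under Q, the option J is sampled t/n times on average and is named with probability 1/n. The chain rule and data processing give

$$t\Gamma/n\ge \mathrm{KL}(Q\|P)\ge\mathrm{kl}(1/n,1-\varepsilon)\ge\Big(1-\frac1n\Big)\log\frac1\varepsilon-\frac{\log(en)}n.$$

This is (6). If sampling ignores the rewards, J is also sampled t/n times on average under P. Then

$$t\Gamma/n\ge\mathrm{KL}(P\|Q)\ge\mathrm{kl}(1-\varepsilon,1/n)\ge(1-\varepsilon)\log n-\log2.\qquad∎$$

### Proof of Proposition 3

Within a stretch, fix a best option i, with mean μ. Put W=nK+Σ_jC_t(j), w=K+C_t(i), u=w−K/2 and η=λ/(1−λ)≤K/3.

The next value of u is (u+ηV)/(1+η), where V=K/2+r_t1{A_t=i}≤3/2. In particular u+ηV≤w. The bounds x/(1+x)≤log(1+x)≤x give

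$$\mathcal D\log u\ge\eta\,(EV/w-1)\ge\eta\,(\mu/W-1).$$

Since μ−W≤μ(μ/W−1) and 𝒟W=λ(nK+Er_t−W),

$$\mu-Er_t\le nK+\frac\mu\eta\,\mathcal D\log u-\frac1\lambda\,\mathcal DW.$$

Sum over t. The term in W telescopes over the whole period and contributes at most 1/λ=4/K. The term in log u telescopes within each stretch and contributes at most (4/K)log(1+2/K) per stretch. ∎

### Proof of Theorem 4

Put Λ=log T, and suppose that R_T<TΛ^{−b} for every h∈(0,1/2]. Implied constants depend only on α, and T is large.

The state has the form C_t=(x_t,(1−h)(1−x_t)), where x₀=0, x_{t+1}=(1−λ)x_t+λI_t and I_t=1{A_t=1}. Option 1 is chosen with probability

$$P_h(x)=\frac{g(x)}{g(x)+g((1-h)(1-x))}.$$

*Step 1: a strong signal constrains the parameters.* Take h=1/2. A wrong choice always has probability at least g(0)/(2g(1)), so g(0)/g(1)≤4Λ^{−b}. Writing ζ for e^{−β} or K, as appropriate, we obtain ζ≤Λ⁻⁸.

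The process leaves x=0 within T steps with probability at most Tg(0)/g(1/2). This must be at least 1/2, since otherwise R_T≥T/4. Hence β≤3Λ, or 1/K≤4T. In both cases log g is O(T)-Lipschitz.

There is a constant x\*∈(0,1/8] such that P_{1/2}(x)≤x\*/4 for x≤x\*. Indeed, P_{1/2}(x)≤g(x\*)/g(1/4), which is at most e^{−β/8} in the first case and (8x\*)^α in the second.

Until it exceeds x\*, the process is dominated by the same recursion x̃_t driven by independent Bernoulli(x\*/4) variables. Since E exp(x̃_t/λ)≤exp((e−1)x\*/(4λ)),

$$\Pr[\tilde x_t>x^*]\le e^{-x^*/(2\lambda)}.$$

If λ≤x\*/(4Λ), the process stays below x\* throughout with probability at least 1−1/T, and R_T≥T/4. Therefore 1/λ=O(Λ).

*Step 2: a weak signal barely affects short sequences.* Now take

$$h=\Lambda^{-11},\quad m=\lceil\Lambda^3\rceil,\quad k=\lfloor\Lambda^8\rfloor,\quad \ell=k\lceil\Lambda\rceil,\quad u=(1-\lambda)^m.$$

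By Step 1, u is smaller than any fixed power of 1/T. Call m consecutive choices of option i an *i-run*. A 2-run leaves x≤u, and a 1-run leaves x≥1−u.

Fix a sequence of ℓ choices. Replacing h by 0 changes the log odds at each step by O(hΛ). Moving the initial x by at most u changes them by O(uT). Either change therefore multiplies the probability of the sequence by 1+o(1), uniformly. For h=0 the system is symmetric between the options.

*Step 3: runs are frequent.* For x≤1/2 we have P₀(x)≤x+ζ. For the exponential response this follows from convexity on [0,1/2]. For the power response it follows from P₀(x)≤(K+x)/(2K+1). By symmetry, (P₀(x)−x)(1−2x)≤ζ for all x.

The increment of x(1−x) is λ(I−x)(1−2x)−λ²(I−x)². Thus, for h=0 and any initial x,

$$\lambda^2E\sum_{t<k}(I_t-x_t)^2\le\tfrac14+k\zeta\le2.$$

If I_t≠I_{t−1}, then |I_t−x_t|≥λ. The expected number of changes of choice in k steps is therefore O(Λ⁴). A sequence with no run has at least k/m−1 changes, so such sequences have total probability O(1/Λ).

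By Step 2, this also holds for h=Λ⁻¹¹, which we use from now on. By the Markov property, any window of ℓ steps contains a run with probability at least 1−T⁻², whatever the state at its start.

*Step 4: counting wrong choices.* Let a>0 be the supremum, over initial x≤u, of the probability of a 1-run within ℓ steps. Put τ=min(T,⌊1/(3a)⌋). We make two observations.

(i) *From x≤u, with probability at least 1/2, the next τ steps contain no 1-run, and so contain at least ⌊τ/m⌋ wrong choices.*

Except with probability 1/T, every window of length ℓ within these steps contains a run. The first 1-run must then lie within ℓ steps of the start, or within ℓ steps of the end of a 2-run. At any such time x≤u. A union bound over these times gives probability at most τa≤1/3.

(ii) *From any state, a 2-run occurs within 2ℓ steps with probability at least a/2.*

Some run occurs in the first ℓ steps with probability 1−o(1). If the first one is a 1-run, it leaves x≥1−u. Step 2 and symmetry then give a 2-run in the next ℓ steps with probability at least (1−o(1))a.

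Consider a block of 2ℓ⌈2/a⌉+τ≤7ℓ/a steps. By (ii), its first 2ℓ⌈2/a⌉ steps contain a 2-run with probability at least 1/2. By (i), the expected number of wrong choices in the block is at least

$$\frac{1+\lfloor\tau/m\rfloor}{4}\ge\frac{\tau+1}{4m}.$$

If 7ℓ/a≤T, there are at least Ta/(14ℓ) disjoint blocks and τ+1≥1/(3a). They give at least T/(168ℓm) wrong choices in expectation. If 7ℓ/a>T, then τ≥T/(21ℓ)−1, and (i) applied at x₀=0 gives the same bound. In both cases

$$R_T\ge\frac{hT}{168\,\ell m}=\Big(\frac1{168}-o(1)\Big)T\Lambda^{-23}.$$

This contradicts R_T<TΛ^{−b}, because b≥24. ∎
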